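# WHEN THE DAVIDON VARIABLE METRIC METHOD CAN DO WITHOUT RESETTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Davidon variable metric method with exact line searches is applied to a $C^2$ function of $n\ge2$ variables. It is assumed to converge to a stationary point with a positive definite Hessian. Let $\omega$ be a modulus of continuity of the Hessian at that point, and let $N\ge n-1$. If

$$\omega(r)^{N-n+2}\Big(1+\int_r^1\frac{\omega(s)^3}{s\log(1/\omega(s))}\,ds\Big)^{n-2}\to0\qquad(r\to0),$$

then any $N$ consecutive steps free of resets reduce the error by a factor tending to zero, however rarely the matrix is reset. For $n\ge3$ the condition is sharp: whenever it fails, so does the conclusion, for some uniformly convex function with that modulus and a run without resets. On some $C^2$ functions the conclusion fails for every $N$. With a Lipschitz Hessian and a reset every $n+1$ steps, the same estimates give cubic convergence over every cycle.

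## Introduction

This paper concerns the local behavior of the method of Davidon [3] and of Fletcher and Powell [5] for the problem

$$\text{minimize } f(x),\qquad x\in\mathbb R^n,\quad n\ge2. \tag{1}$$

A prime denotes transposition, norms are Euclidean, and $g^k=\nabla f(x^k)$.

**Davidon Variable Metric Method (DVMM) with a Reset Schedule**

STEP 0: Choose $x^0$, a symmetric positive definite matrix $H^0$, and a set of *reset indices* containing $0$.

STEP $k+1$: Stop if $g^k=0$. Otherwise take for $x^{k+1}$ the first local minimizer of $f$ on the ray from $x^k$ in the direction $-H^kg^k$, and put

$$\sigma^k=x^{k+1}-x^k,\qquad y^k=g^{k+1}-g^k. \tag{2}$$

If $k+1$ is a reset index, put $H^{k+1}=H^0$. If it is not, put

$$H^{k+1}=H^k-\frac{H^ky^k(y^k)'H^k}{(y^k)'H^ky^k}+\frac{\sigma^k(\sigma^k)'}{(\sigma^k)'y^k}. \tag{3}$$

Suppose that $x^k\to x^*$, where $\nabla f(x^*)=0$ and $G^*=\nabla^2f(x^*)$ is positive definite. Write $e_k=\|x^k-x^*\|$. McCormick [10] took the multiples of $n+1$ as reset indices and proved, for every $f\in C^2$, that $e_{k+n}/e_k\to0$ along them. For a Lipschitz Hessian he obtained $e_{k+n}=O(e_k^2)$ on those cycles for which $\|g^{k+n-1}\|/\|g^k\|$ stays away from zero.

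Later work removed the reset at the price of more smoothness. For a Lipschitz Hessian, Powell [11] proved that $e_{k+1}/e_k\to0$ and Burmeister [1] that $e_{k+n}=O(e_k^2)$. Lenard [8] treated the reset method with inexact searches, and nonasymptotic bounds are given in [7]. Ritter [14] obtained $e_{k+n}=O(e_{k+n-1}e_k)$ under a further condition on the iterates; see also [12]. Xu and Hu [15] have shown that this bound can fail without such a condition. Liu, Li and Wen [9] have shown that the one-step order can equal one. The analysis of Byrd and Nocedal [2] needs only that the numbers $\|y^k-G^*\sigma^k\|/\|\sigma^k\|$ be summable.

Under all these hypotheses the matrices stay bounded. The question studied here is exactly how much smoothness $n$-step superlinear convergence requires when resets are rare or absent. The answer lies in a range where the matrices can be unbounded.

A *modulus* is a continuous nondecreasing function $\omega:(0,1]\to(0,1/e]$ with $\omega(0+)=0$. The function $f$ *has modulus $\omega$ at $x^*$* if $\|\nabla^2f(x)-G^*\|=O(\omega(\|x-x^*\|))$ as $x\to x^*$. Every $C^2$ function has one. Define

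$$\Lambda(r)=1+\int_r^1\frac{\omega(s)^3}{s\log(1/\omega(s))}\,ds,\qquad \Theta_N(r)=\omega(r)^{N-n+2}\Lambda(r)^{n-2}. \tag{4}$$

Theorem 1 bounds the effect of $N\ge n-1$ consecutive steps within a cycle of any length, and contains both of McCormick's rates. Theorem 2 deduces $N$-step superlinear convergence between resets when $\Theta_N(r)\to0$. Theorem 3 shows that for $n\ge3$ the method without resets has this guarantee for no other modulus. For example, if $n\ge3$ and $\omega(r)=(\log 1/r)^{-a}$ near zero, then $n$-step superlinear convergence without resets is guaranteed exactly when $a\ge(n-2)/(3n-4)$.

Some standard facts will be used. The line search gives

$$(g^{k+1})'\sigma^k=0. \tag{5}$$

By Dixon's theorem [4], with this line search and the same initial matrix, the BFGS update generates the same points as (3). The BFGS form is used from now on. Thus $B^k=(H^0)^{-1}$ at reset indices, and, with indices suppressed, each step satisfies

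$$B\sigma=-tg\quad(t>0),\qquad B^+=K+\frac{yy'}{\sigma'y},\qquad K=B-\frac{gg'}{g'B^{-1}g}=B-\frac{t\,gg'}{\sigma'y}. \tag{6}$$

Here $B^+$ is the updated matrix before any reset. It is positive definite, $B^+\sigma=y$, and $K\sigma=0$. Adding a multiple of $gg'$ to $B$, while keeping it positive definite, changes neither the search direction nor $K$. For nonsingular $L$, relations (5) and (6) are preserved by

$$(g,\ \sigma,\ B)\mapsto(Lg,\ (L')^{-1}\sigma,\ LBL'). \tag{7}$$

For a linear map $A$ and a subspace $S$, let $\operatorname{vol}(A|S)$ be the product of the singular values of $A$ restricted to $S$. The volume of the parallelepiped spanned by $z_1,\dots,z_j$ is written $\|z_1\wedge\dots\wedge z_j\|$. Empty products equal one.

**Theorem 1 [Rate of Convergence for Any Reset Schedule].**

If: (1) $f\in C^2$,

(2) the DVMM, with any reset schedule, generates an infinite sequence converging to a stationary point $x^*$ at which $G^*$ is positive definite,

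(3) $\varepsilon_k>0$ is nonincreasing, $\varepsilon_k\to0$, and $\|y^k-G^*\sigma^k\|\le\varepsilon_k\|\sigma^k\|$ for large $k$,

then there is a constant $C$ such that the following hold for all large $k$ and all $N\ge n-1$ for which none of $k+1,\dots,k+N-1$ is a reset index.

(a) If $k$ is a reset index,

$$e_{k+N}\le C^N\Big(\prod_{j=k}^{k+N-n}\varepsilon_j\Big)e_k. \tag{8}$$

(b) If $k$ is not a reset index and $p$ is the last one before it,

$$e_{k+N}\le C^N\Big(1+\sum_{j=p}^{k-1}\varepsilon_j^3\Big)^{n-2}\Big(\prod_{j=k-1}^{k+N-n}\varepsilon_j\Big)e_k. \tag{9}$$

(A sequence as in hypothesis (3) always exists under the first two hypotheses.)

Proof: By (7) we may suppose that $G^*=I$. This multiplies $\varepsilon_k$ by a constant, and it makes $\|g^k\|/e_k\to1$. Fix $k_0$ so large that hypothesis (3) holds, with $\varepsilon_k\le1/3$, for $k\ge k_0$. Three propositions about a step $j\ge k_0$ are needed. The constants in them are absolute, and the index $j$ is dropped in their proofs.

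**I.** *For $\tau>0$ define $Az=((B-I)z,\ \tau z)\in\mathbb R^{2n}$ and $V(\tau)=\|g\|\operatorname{vol}(A|g^\perp)$. Define $A^+$ and $V^+$ in the same way from $B^+$ and $g^+$. Then*

$$V^+(\tau)\le3\tau V(\tau)\qquad\text{for }\tau\ge\varepsilon_j. \tag{10}$$

By (5), $g$ and $g^+$ are independent. Let $Z$ be the orthogonal complement of their span, and let $\Delta=\|g\wedge g^+\|$. By (6), $A^+=A$ on $Z$.

Take $z\in g^\perp\setminus Z$. Its distance from $Z$ is $|z'g^+|\,\|g\|/\Delta$. The same formula, with the two gradients exchanged, applies to $\sigma\in(g^+)^\perp\setminus Z$. Computing volumes as base times height gives

$$V=\Delta\operatorname{vol}(A|Z)\frac{\operatorname{dist}(Az,AZ)}{|z'g^+|},\qquad V^+=\Delta\operatorname{vol}(A|Z)\frac{\operatorname{dist}(A^+\sigma,AZ)}{|\sigma'g|}.$$

Since $A^+\sigma=(y-\sigma,\tau\sigma)$, the second distance is at most $\sqrt2\,\tau\|\sigma\|$.

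To bound the first distance from below, put $h=(\sigma,(\sigma-y)/\tau)$. Then $\|h\|\le\sqrt2\|\sigma\|$, and for every $v\in g^\perp$,

$$h'Av=\sigma'Bv-y'v=-v'g^+.$$

So $h$ is orthogonal to $AZ$, and $\operatorname{dist}(Az,AZ)\ge|z'g^+|/(\sqrt2\|\sigma\|)$. Finally $|\sigma'g|=\sigma'y\ge(1-\varepsilon)\|\sigma\|^2$. Hence $V^+/V\le2\tau/(1-\varepsilon)$, which gives (10).

**II.** *Let $\psi(B)=\operatorname{tr}B-\log\det B-n\ge0$. With $u=\sigma/\|\sigma\|$ and $\nu=u'Bu$, put*

$$\delta_j=\|Bu-\nu u\|^2/\nu+(\nu-1-\log\nu)\ge0.$$

*Then*

$$\psi(B^+)\le\psi(B)-\delta_j+C\varepsilon_j^2. \tag{11}$$

*If $\delta_j\le1$, then $\nu$ lies between two positive constants, and*

$$\|Bu-u\|\le C\delta_j^{1/2},\qquad |t-1|+\|g^+\|/\|\sigma\|\le C(\varepsilon_j+\delta_j^{1/2}). \tag{12}$$

The function $\psi$ and this calculation come from [2]. Scale the vectors so that $\|\sigma\|=1$, and let $\mu=\sigma'y=1+O(\varepsilon)$. From (6),

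$$\operatorname{tr}B^+=\operatorname{tr}B-\|Bu\|^2/\nu+\|y\|^2/\mu,\qquad \det B^+=(\mu/\nu)\det B.$$

Therefore

$$\psi(B^+)-\psi(B)=-\delta+\|y-\mu u\|^2/\mu+(\mu-1-\log\mu),$$

and (11) follows. The bounds on $\nu$ and $Bu-u$ follow from the definition of $\delta$. The rest of (12) follows from $t=\nu/\mu$ and $g^+=y-Bu/t$.

**III.** *Let $\lambda_j$ be the largest eigenvalue of $B^j$. If $j+1$ is not a reset index, then*

$$\lambda_{j+1}\le\max\{2,\ \lambda_j+C\varepsilon_j(\varepsilon_j^2+\delta_j+\delta_{j+1})\}. \tag{13}$$

Keep the scaling used in II. Suppose $\lambda_{j+1}>2$, and let $v$ be a corresponding unit eigenvector. For every $z$,

$$|v'B^+z|=\frac{\lambda_{j+1}}{\lambda_{j+1}-1}|v'(B^+z-z)|\le2\|B^+z-z\|. \tag{14}$$

In particular $|v'y|\le2\varepsilon$. By (6),

$$\lambda_{j+1}-\lambda_j\le v'(B^+-B)v=\big[(v'y)^2-t(v'g)^2\big]/\mu. \tag{15}$$

This is at most $C\varepsilon^2$, which proves (13) when $\delta_j+\delta_{j+1}>1$.

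Otherwise put $a=\varepsilon+(\delta_j+\delta_{j+1})^{1/2}$. The vector $g^+$ is parallel to $B^+u^+$, where $u^+$ is the next unit search direction. By II for step $j+1$, $\|B^+u^+\|$ is bounded below and $\|B^+u^+-u^+\|\le Ca$. So (14) and (12) give

$$|v'g^+|\le Ca\|g^+\|\le Ca^2.$$

Substituting $g=g^+-y$ bounds the bracket in (15) by

$$|1-t|(v'y)^2+2t|v'y|\,|v'g^+|\le C(a\varepsilon^2+\varepsilon a^2)\le C\varepsilon a^2.$$

This proves (13).

The three propositions are now combined, and from here on constants may depend on the run. Let $V_j$ denote $V$ at the point $x^j$. At the last point $x^{k+N}$ it is formed before any reset. The function $V_j(\tau)$ increases with $\tau$, and $V_j(\tau)\ge\tau^{n-1}\|g^j\|$.

Apply (10) for $j=k,\dots,k+N-1$. Take $\tau=\varepsilon_{\min(j,\,k+N-n)}$ if $N\ge n$, and $\tau=\varepsilon_k$ if $N=n-1$. The last $n-1$ factors $\tau$ cancel against the lower bound for $V_{k+N}$, leaving

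$$\|g^{k+N}\|\le3^N\Big(\prod_{j=k}^{k+N-n}\varepsilon_j\Big)V_k(\varepsilon_k). \tag{16}$$

At a reset index $B^k$ is a fixed matrix, so $V_k(\varepsilon_k)\le C\|g^k\|$. This proves (a).

For (b), the vector $\sigma^{k-1}$ lies in $(g^k)^\perp$ and satisfies $\|(B^k-I)\sigma^{k-1}\|\le\varepsilon_{k-1}\|\sigma^{k-1}\|$. Complete its direction to an orthonormal basis of $(g^k)^\perp$. Hadamard's inequality gives

$$V_k(\varepsilon_k)\le\sqrt2\,\varepsilon_{k-1}(\lambda_k+2)^{n-2}\|g^k\|. \tag{17}$$

Replace $p$ by $k_0$ if $p<k_0$, so that $B^p$ is one of two fixed matrices. Multiply (11) for steps $j$ and $j+1$ by $\varepsilon_j$, and sum by parts. Since $\varepsilon_j$ is nonincreasing and $\psi\ge0$,

$$\sum_{j=p}^{k-1}\varepsilon_j(\delta_j+\delta_{j+1})\le2\varepsilon_p\psi(B^p)+C_0\sum_{j=p}^{k-1}\varepsilon_j^3, \tag{18}$$

with $C_0$ absolute. By (13), $\lambda_k\le C(1+\sum_{j=p}^{k-1}\varepsilon_j^3)$. With (16) and (17) this gives (9). Q.E.D.

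**Corollary 1 [Cycles of Finite Length].**

Assume hypotheses (1) and (2) of Theorem 1, with infinitely many reset indices $p$.

(a) If these are the multiples of $n+1$, then $e_{p+n}/e_p\to0$. If also $\|\nabla^2f(x)-G^*\|=O(\|x-x^*\|)$, then on every cycle

$$e_{p+n}=O(e_p^2),\qquad e_{p+n+1}=O(e_p^3). \tag{19}$$

(b) Let $\varepsilon_k$ be as in Theorem 1, and let the cycle beginning at $p$ have length $T_p$. If $T_p^{\,n-2}\varepsilon_p^{\,3n-4}\to0$, then $e_{k+n}/e_k\to0$ along all $k$ for which these $n$ steps lie in one cycle.

Proof: Part (a) follows from (8). In the Lipschitz case take $\varepsilon_k$ to be a constant multiple of $(f(x^k)-f(x^*))^{1/2}$, which is decreasing and comparable with $e_k$. Part (b) follows from (8) and (9), because $(1+T_p\varepsilon_p^3)^{n-2}\varepsilon_p^2\to0$. Q.E.D.

The sum in (9) can be bounded in terms of the modulus alone, whatever the length of the cycle.

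**Theorem 2 [$N$-Step Superlinear Convergence].**

If: (1) hypotheses (1) and (2) of Theorem 1 hold,

(2) $f$ has modulus $\omega$ at $x^*$, and $N\ge n-1$ is fixed,

then: (a) there is a decreasing sequence $r_k$, with $r_k/e_k$ between two positive constants, such that

$$e_{k+N}\le C\,\Theta_N(r_{k-1})\,e_k \tag{20}$$

for all large $k$ for which none of $k,\dots,k+N-1$ is a reset index.

If, in addition,

(3) $\Theta_N(r)\to0$ as $r\to0$,

then: (b) $e_{k+N}/e_k\to0$ along these $k$. For $N\ge n$, the index $k$ itself may also be a reset index.

Proof: Let $r_j$ be a constant multiple of $(f(x^j)-f(x^*))^{1/2}$, large enough that $e_j\le r_j$. The segment from $x^j$ to $x^{j+1}$ then lies within $r_j$ of $x^*$. So $\varepsilon_j$ may be taken to be a constant multiple of $\omega(r_j)$ for large $j$.

Use the coordinates and notation of the preceding proof, with $p\ge k_0$ and $k_0$ so large that $C_0\varepsilon_{k_0}\le1/2$. By (8) and (9), it suffices to prove

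$$S\equiv\sum_{j=p}^{k-1}\varepsilon_j^3\le C\Lambda(r_{k-1}). \tag{21}$$

The last term of $S$ is bounded. The indices $j\le k-2$ fall into three classes.

(i) $\delta_j>\varepsilon_j$. By (18), these contribute at most $\varepsilon_p\sum\varepsilon_j\delta_j\le C+S/2$.

(ii) $\varepsilon_{j+1}\le\varepsilon_j/2$. Here $\varepsilon_j^3\le2(\varepsilon_j^3-\varepsilon_{j+1}^3)$, so these contribute a bounded amount.

(iii) All other $j$. Since $\|g^j\|\ge\frac23\|\sigma^j\|$, (12) gives $r_{j+1}/r_j\le C\varepsilon_j^{1/2}$. Also $\varepsilon_j<2\varepsilon_{j+1}$. For $k_0$ large it follows that

$$\log(r_j/r_{j+1})\ge\tfrac13\log(1/\omega(r_{j+1})).$$

The part of the integral in (4) over $[r_{j+1},r_j]$ is then at least $\omega(r_{j+1})^3/3$, and so at least a constant multiple of $\varepsilon_j^3$. These intervals do not overlap, and they lie in $[r_{k-1},1]$.

Adding the three contributions gives (21). Q.E.D.

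For $n=2$, hypothesis (3) always holds. For larger $n$ it cannot be weakened.

**Theorem 3 [Sharpness].**

If: (1) $n\ge3$ and $N\ge n-1$,

(2) $\omega$ is a modulus with $\limsup_{r\to0}\Theta_N(r)>0$,

then: (a) there is an $f\in C^2(\mathbb R^n)$, with $\frac12I\preceq\nabla^2f\preceq2I$ and with modulus $\omega$ at its minimizer $x^*$, having the following property. From some starting point, the DVMM with $H^0=I$ and no later reset generates an infinite sequence converging to $x^*$, and

$$\limsup_{k\to\infty}e_{k+N}/e_k>0. \tag{22}$$

(b) If $\omega(r)=1/\log\log(1/r)$ near zero, one function and one run satisfy (22) for every $N\ge1$.

Proof: The gradients and matrices are constructed first, and $f$ is fitted to them afterwards.

An *admissible step* from a pair $(g,B)$ consists of $\sigma=-tB^{-1}g$ with any $t>0$, any nonzero $g^+$ orthogonal to $\sigma$, and the matrix $B^+$ given by (6) with $y=g^+-g$. Its *defect* is $\|y-\sigma\|/\|\sigma\|$. Put

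$$d=n-2,\qquad q=N-d\ge1.$$

Parts I and II below create $d$ large eigenvalues by steps of small defect. Part III uses them to hold up the method for $N$ steps. Part IV repeats this indefinitely, and part V produces $f$.

**I.** *Let $B\succeq I/2$, and let $g$ be parallel to a unit vector $a$ with $Ba=a$. Let $w>0$ be sufficiently small, let $z\perp a$ be a unit vector with $\|B^{-1}z-z\|\le3w$, and let $|\zeta|\le3w$. Then four admissible steps lead to the matrix $B+\zeta zz'$ and a gradient parallel to $a$. Each has defect $O(w)$ and multiplies $\|g\|$ by a factor in $[w/2,2w]$. The constants are absolute.*

We use the factored form of the update (compare [13]). Suppose that $B=FF'$, where $F$ is square with first columns $a_0,a_1$, and that $g=\gamma a_0$. Since $F'B^{-1}F=I$, the choice $g^+=\xi\gamma a_1$ is admissible for all $\xi\ne0$ and $t>0$. By (6), the step replaces the two columns by

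$$a_1,\qquad a_2=(a_0-\xi a_1)/\sqrt t,$$

and leaves the other columns alone. The procedure can therefore be repeated.

Put $b=z/(z'B^{-1}z)^{1/2}$. The vectors $a,b$ are orthonormal with respect to $B^{-1}$, so we may start with $a_0=a$ and $a_1=b$. Let $\eta=1+w^2$ and $\tilde\zeta=\zeta\,z'B^{-1}z$. Take for $(\xi,t)$, in turn,

$$(w,1),\qquad(w,1),\qquad(-w/\eta,\ \eta^{-2}),\qquad(-w,\ \eta^2/(1+\tilde\zeta)).$$

The new columns are

$$a_2=a-wb,\qquad a_3=\eta b-wa,\qquad a_4=a,\qquad a_5=(1+\tilde\zeta)^{1/2}b.$$

The final matrix and gradient are thus as stated.

Each $t$ is $1+O(w)$, and each $a_i$ is within $O(w)$ of $a$ or $z$. Each intermediate matrix is $B+O(w)$. Its inverse is $B^{-1}+O(w)$, because $\|B^{-1}\|\le2$. Hence at each step $\sigma=-g+O(w\|g\|)$ and $\|g^+\|=w(1+O(w))\|g\|$. This proves I.

**II.** *Let $\lambda\ge1$, and let $w_1\ge\dots\ge w_M>0$ be sufficiently small, with $\sum w_i^3\ge n^2\lambda$. Starting from $B=I$ and any $g\ne0$, at most $M$ blocks of admissible steps lead to a matrix with eigenvalues*

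$$1,\ 1,\ 1+\lambda,\ 1+2\lambda,\ \dots,\ 1+d\lambda \tag{23}$$

*and a gradient satisfying $Bg=g$. Block $i$ consists of one or two applications of I with $w=w_i$.*

The gradient direction $a$ is the same at the end of every block. The $d$ nonzero eigenvalues of $B-I$ are built one at a time within $a^\perp$. To start one, add $wvv'$ by I, where $v\perp a$ is a unit null vector of $B-I$.

Suppose that the eigenvalue being built has reached $\alpha\ge w$, with unit eigenvector $v$. Since $\dim a^\perp=d+1$, there is a unit null vector $z\perp a$ of $B-I$. For $0\le\theta\le w$, use I twice to add

$$-wzz'\qquad\text{and then}\qquad\frac{w\alpha}{\alpha-w\theta^2}(z+\theta v)(z+\theta v)'.$$

The hypotheses of I hold the second time, however large $\alpha$ is. Indeed, at that moment $B^{-1}-I$ multiplies $z$ by $w/(1-w)$ and $v$ by a number of modulus less than one.

On the plane of $z$ and $v$, the new matrix $B-I$ has determinant zero and trace

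$$\tilde\alpha=\alpha-w+\frac{w\alpha(1+\theta^2)}{\alpha-w\theta^2}\ge\alpha+w\theta^2.$$

It is unchanged on the orthogonal complement of that plane. The choice $\theta=w$ gains at least $w^3$, and by continuity a smaller $\theta$ in the last block hits the target exactly. The blocks used for one eigenvalue have $\sum w_i^3\le d\lambda+2$. Since $d(d\lambda+2)<n^2\lambda$, this proves II.

For the next part, define a *model step* from $(g,B)$ by

$$u=-\frac{B^{-1}g}{\|B^{-1}g\|},\quad \ell=-u'g,\quad \sigma=\ell u,\quad \bar g=g+\sigma,\quad g^+=\bar g+\kappa,\quad B^+=K+uu'. \tag{24}$$

Either $\kappa=0$, and the step is *plain*, or $\kappa\perp u$ with $\|\kappa\|=w\ell$, and the step is *perturbed*. The update in (24) ignores $\kappa$; this is corrected in IV. With $P=I-uu'$, we have $\bar g=Pg$ and

$$(B^+)^{-1}=PB^{-1}P+uu'. \tag{25}$$

**III.** *Let $w$ be sufficiently small and $\lambda=w^{-q/d}$. Let $B^0$ be diagonal with the entries (23), and let $g^0=(0,1,\dots,1)'$. There is a sequence of $m\in\{N,N+1\}$ model steps along which $\|g^k\|$ decreases, such that $B^m-I$ is a multiple of $g^m(g^m)'$ and*

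$$\|g^N\|\ge c,\qquad\|g^m\|\ge cw, \tag{26}$$

$$\Big\|\sum_{k=i}^{l-1}\sigma^k\Big\|\ge c\sum_{k=i}^{l-1}\|\sigma^k\|\qquad(0\le i<l\le m). \tag{27}$$

*The positive constants $c,C$ here and in the proof depend only on $n$ and $N$.*

The steps are defined together with subspaces $R_k$ of dimension $j_k+1$. Let $u^{-1}=(1,0,\dots,0)'$, and let $R_0$ be its orthogonal complement, so that $j_0=d$. Stop when $j_k=0$. Otherwise put $\bar R=R_k\cap(u^k)^\perp$ and $\beta=4N^2$, and proceed as follows.

- If all eigenvalues of $B^{k+1}$ on $\bar R$ are at least $\beta$, take a perturbed step with $\kappa=-w\ell_ku^{k-1}$. Put $R_{k+1}=\bar R\oplus\operatorname{span}u^{k-1}$.
- If not, take a plain step and put $R_{k+1}=\bar R$.

Write $E=B-I$. By (25), $I-(B^+)^{-1}=P(I-B^{-1})P$. It follows by induction that $R_k$ contains $g^k$, $u^k$ and the range of $E^k$, that $u^{k-1}\perp R_k$, and that $0\preceq E^k\preceq d\lambda I$. Also

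$$\|g^{k+1}\|^2\le\|g^k\|^2-(1-w^2)\ell_k^2. \tag{28}$$

*Two volumes.* Drop the index $k$, so that exponents on matrices now denote powers. Put

$$X=\|g\|\operatorname{vol}(E|R\cap g^\perp)=\|\operatorname{adj}(E|_R)\,g\|,\qquad D=\|g\wedge Eg\wedge\dots\wedge E^jg\|.$$

If $Q$ is the orthogonal projector onto $R\cap g^\perp$, then

$$D=\|g\|\,\|QEg\wedge\dots\wedge QE(E^{j-1}g)\|.$$

Since $QE$ and $EQ$ have the same singular values,

$$D\le X\,\|g\|^j(d\lambda)^{j(j-1)/2}. \tag{29}$$

For $j\ge1$, let $F$ be the restriction of $E^+$ to $\bar R$, and let $\bar D=\|\bar g\wedge F\bar g\wedge\dots\wedge F^{j-1}\bar g\|$. Then

$$D=\ell\det(I+F)\,\bar D,\qquad X^2=\ell^2(\det F)^2+\|\operatorname{adj}(F)\,\bar g\|^2. \tag{30}$$

For the first identity, note that $K-E$ is $I$ minus a multiple of $gg'$. So $D$ is unchanged when $E$ is replaced by $K$. Now use $g=\bar g-\ell u$ and $K^ig=(I+F)^i\bar g$ for $i\ge1$.

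For the second identity, let $z\in R\cap g^\perp$. Then $Bz=Kz$ and $u'z=\bar g'Pz/\ell$, whence

$$Ez=FPz-(\bar g'Pz/\ell)\,u.$$

The map $P$ from $R\cap g^\perp$ to $\bar R$ multiplies volumes by $\ell/\|g\|$. Hence $X^2=\ell^2\det(F^2+\bar g\bar g'/\ell^2)$, which is the identity claimed.

Directly from the definitions, the values after the step are

$$\begin{aligned}&\text{plain step:}&&X^+=\|\operatorname{adj}(F)\,\bar g\|,&&D^+=\bar D;\\&\text{perturbed step:}&&X^+=w\ell\det F,&&D^+=w\ell\,(\det F)\,\bar D.\end{aligned} \tag{31}$$

*Proof of (26).* Let $\pi_k$ be the number of perturbed steps before step $k$. Initially $X_0=d!\,\lambda^d=d!\,w^{-q}$. Also $D_0$ is a Vandermonde determinant, equal to a positive constant times $\lambda^{d(d+1)/2}$. By (30) and (31),

$$X_k\le Cw^{\pi_k-q}. \tag{32}$$

Define

$$Y_k=D_k\,\lambda^{-j_k(j_k-1)/2}\,w^{q-\pi_k}.$$

Then $Y_0$ is a positive constant, and (29) and (32) give $Y_k\le C\|g^k\|^{j_k}\le C$.

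At a perturbed step $F\succeq I$, so

$$Y_{k+1}=Y_k\det F/\det(I+F)\ge2^{-d}Y_k.$$

At a plain step $\det(I+F)\le\beta(1+d\lambda)^{j_k-1}$, so $Y_{k+1}\ge cY_k/\ell_k$. Since $\ell_k\le\|g^0\|$, it follows that $Y_k\ge c$ at every index $k\le N+1$ that is reached. Comparing this with the upper bound for $Y$ gives, in the same range,

$$\|g^k\|\ge c\ \text{ if }j_k\ge1,\qquad\ell_k\ge c\ \text{ if step }k\text{ is plain}. \tag{33}$$

Suppose that some perturbed step had $\pi_k=q+1$. At most $d-1$ plain steps precede it, so $k\le N$. From $F\succeq I$, (30) and (32), we get $\|\bar g\|\le X_k\le Cw$. Hence $\|g^{k+1}\|\le Cw$, which contradicts (33) for small $w$.

The process therefore stops at an index $m=d+\pi_m\le N+1$. There $R_m$ is the span of $g^m$, so $B^m$ has the stated form, and

$$\|g^m\|=D_m=Y_mw^{m-N}.$$

Since $\|g^m\|\le\|g^0\|$, we must have $m\ge N$. This formula and (33) prove (26).

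*Proof of (27).* Suppose first that one of the steps $i,\dots,l-1$ is plain. Then (28) and (33) give $\|g^l-g^i\|\ge c$. The sum of the steps differs from $g^l-g^i$ by $O(w)$, and their total length is at most $C$. So (27) holds.

Suppose next that all these steps are perturbed. The case $l=i+1$ is trivial. For $i<k<l$, put $v=u^{k-2}$. Then $v\in R_k$, $B^kv=v$ and $v'g^k<0$, so $v'u^k>0$. With $P$ and $\bar R$ belonging to step $k$, the vector $z=Pv$ lies in $\bar R$. By (25),

$$\|z\|^4=(v'z)^2\le z'(B^k)^{-1}z=z'(B^{k+1})^{-1}z\le\|z\|^2/\beta.$$

Thus $\|u^k-u^{k-2}\|^2\le2\|z\|^2\le2/\beta$. Since $u^i\perp u^{i+1}$, it follows that

$$(u^i+u^{i+1})'u^k\ge1-N/\sqrt\beta=\tfrac12\qquad(i\le k<l).$$

This gives (27), and completes III.

**IV.** *Construction of the infinite sequence.*

Replacing $\omega$ by $\min\{A\omega,1/e\}$, with a constant $A>1$, does not change the class of functions. Near zero it multiplies $\Theta_N$ by at least $A^q$. We may therefore assume that there are arbitrarily small $r$ for which $w=\omega(r)$ satisfies

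$$\lambda\equiv w^{-q/d}\le\Lambda(r)/(13n^2). \tag{34}$$

In particular $\Lambda(r)\to\infty$ as $r\to0$.

The sequence is built in stages. Each stage starts from the matrix $I$ and a gradient $g\ne0$; in the first stage take $\|g\|=1/4$. Choose $\rho_0\le\|g\|/8$. In the first stage, $w_0=\omega(\rho_0)$ is to be sufficiently small. In each later stage it is to be at most half the number $w$ of the stage before.

For $i\ge1$, let $\rho_i$ be the largest $\rho\in(0,\rho_{i-1}]$ with $\rho\le\rho_{i-1}\omega(\rho)^9$. Such a $\rho$ exists, since otherwise $\Lambda$ would be bounded. Put $w_i=\omega(\rho_i)$. By continuity, $\rho_i=\rho_{i-1}w_i^9$.

On $[\rho_i,\rho_{i-1}]$ we have $\omega(s)\le\min\{w_{i-1},(s/\rho_{i-1})^{1/9}\}$. Therefore

$$\Lambda(\rho_i)-\Lambda(\rho_{i-1})\le\frac1{\log(1/w_{i-1})}\int_0^\infty\min\{w_{i-1}^3,\,e^{-\xi/3}\}\,d\xi\le12w_{i-1}^3.$$

Now choose a very small $r$ satisfying (34). Since $\Lambda(r)\le1+\log(1/r)$, we may assume $rw^{-3}\le\rho_0$. Let $M$ be the last index with $\rho_M\ge rw^{-3}$. Then

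$$\Lambda(r)\le\Lambda(\rho_0)+12\sum_{i=0}^Mw_i^3+3\log(1/w).$$

By (34), $\log(1/w)=O(\log\Lambda(r))$. For $r$ small enough, therefore,

$$\sum_{i=1}^Mw_i^3\ge\Lambda(r)/13\ge n^2\lambda.$$

The stage has three parts.

(i) Carry out II. Since $(w_i/2)^8\ge w_i^9$, the gradients in block $i$ have norm at least $8\rho_i$.

(ii) Choose an orthonormal eigenbasis of $B$, ordered as in (23), whose first vector is parallel to the gradient. Take one perturbed model step with $\kappa$ a positive multiple of $(0,1,\dots,1)'$. Here $\bar g=0$, so $g^+=\kappa$ and $B^+=B$.

(iii) Carry out III in this basis, with its vectors suitably scaled.

By (26), all gradients in (ii) and (iii) have norm at least $cr/w\ge8r$. The final matrix differs from $I$ by a multiple of $gg'$. As noted after (6), this affects only the next value of $t$, so a new stage can begin.

It remains to turn the model steps into admissible ones. For the vectors $g,\sigma,g^+$ of a model step, formula (6) gives

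$$K+(u+\kappa/\ell)(u+\kappa/\ell)'=J(K+uu')J',\qquad J=I+\kappa u'/\ell.$$

Moreover $Jg^+=g^+$ and $\|J-I\|\le w$.

Number all the steps consecutively. Put $L_0=I$, and let $L_{k+1}=L_kJ$ at a model step and $L_{k+1}=L_k$ otherwise. Apply (7) with $L=L_k$ to the data of index $k$. The result is a single infinite sequence of admissible steps with $B^0=I$. From now on $g^k,\sigma^k,y^k$ refer to this sequence.

Let $\varepsilon_k=w_i$ for the steps of block $i$ in (i), and let $\varepsilon_k=w$ for the steps in (ii) and (iii). This sequence is nonincreasing and tends to zero. A stage has at most $N+2$ model steps, and $w$ at least halves from one stage to the next. Hence $L_k$ converges to a matrix $L$, with $\|L_k-L\|\le C\varepsilon_k$. Putting $G=LL'$ gives

$$\|G-I\|\le C\varepsilon_0,\qquad\|y^k-G\sigma^k\|\le C\varepsilon_k\|\sigma^k\|. \tag{35}$$

The constants do not depend on $\varepsilon_0$, which can be made as small as we please.

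**V.** *Construction of $f$.*

We add cutoff functions to a quadratic, as in [9] and [15]. Here the supports may overlap, because the points in (iii) need not be well separated.

Outside the parts (iii), each step reduces $\|g^k\|$ at least tenfold. Hence $\sum_{j\ge k}\|\sigma^j\|\le C\|g^k\|$. Define

$$x^k=-\sum_{j\ge k}\sigma^j,\qquad h^k=g^k-Gx^k=-\sum_{j\ge k}(y^j-G\sigma^j).$$

By (35), $\|h^k\|\le C\varepsilon_k\|g^k\|$, and $\|x^k\|/\|g^k\|$ is close to one.

Let the $m+1$ points of each part (iii) form a group, and let every other point form a group by itself. If $\varepsilon$ is the largest $\varepsilon_k$ in a group, then the points of that group satisfy

$$\|h^i\|\le C\varepsilon\|x^i\|,\qquad\|h^i-h^l\|\le C\varepsilon\|x^i-x^l\|. \tag{36}$$

The second bound follows from (35) and (27). Inequality (27) survives the transformation, with a smaller $c$, because $L_k=L+O(w)$ throughout the group.

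Fix a smooth function $\chi$ that equals one near the origin and is supported in the open unit ball. For each group, start from $\phi=0$ and treat its points in turn. At $x^i$, add to $\phi$ the term

$$\chi\big((x-x^i)/a\big)\,v'(x-x^i),\qquad v=h^i-\nabla\phi(x^i).$$

Here $a$ is the least of $\|x^i\|/4$ and the distances from $x^i$ to the points of the group already treated. The new term makes $\nabla\phi(x^i)=h^i$ and does not disturb those earlier points.

Suppose that $\|\nabla^2\phi\|\le\eta$ before the addition. Comparing $x^i$ with the origin or with the nearest treated point, and using (36), gives $\|v\|\le4(C\varepsilon+\eta)a$. So the new term has Hessian $O(\varepsilon+\eta)$. A group has at most $N+2$ points, and hence in the end $\|\nabla^2\phi\|\le C\varepsilon$. Since $\phi$ vanishes near the origin, also $\|\nabla\phi(x)\|\le C\varepsilon\|x\|$ and $|\phi(x)|\le C\varepsilon\|x\|^2$.

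The functions $\phi$ of different groups have disjoint supports, which accumulate only at the origin. On each support $\varepsilon\le\omega(\|x\|)$, by the lower bounds $8\rho_i$ and $8r$ for the gradients. Therefore

$$f(x)=\tfrac12x'Gx+\sum\phi(x)$$

is $C^2$, is stationary at $0$, and has modulus $\omega$ there. For small $\varepsilon_0$ it satisfies $\frac12I\preceq\nabla^2f\preceq2I$.

By construction $\nabla f(x^k)=g^k$. Strict convexity and (5) show that $x^{k+1}$ is the only local minimizer on its search ray. So the DVMM generates $\{x^k\}$. By (26), every stage contains an index $k$ with $e_{k+N}\ge ce_k$. This proves (a).

For (b), let $N$ vary with the stage, taking each value $N\ge n-1$ infinitely often, and use $w=\omega(r)^2$. For this modulus,

$$\Lambda(r)\ge\omega(r)^4\log(1/r),$$

which exceeds every fixed power of $1/\omega(r)$ as $r\to0$. So in each stage (34) holds for all small $r$.

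Constants depending on the value of $N$ in a stage enter IV and V only through its parts (ii) and (iii). In the upper bounds for $L_k-L$, $y^k-G\sigma^k$, $h^k$ and $\nabla^2\phi$, they multiply the number $w$ of that stage. Choose $r$ so small that each such product is at most $\omega(r)$. This is at most every $w_i$ used in the stage, and at most $\omega(\|x\|)$ on its supports. The bounds on $\nabla^2f-G$ then hold with constants independent of the stage.

Hence (22) holds for every $N\ge n-1$. It holds for smaller $N$ as well, because the decrease of $f$ gives $e_{k+n-1}\le2e_{k+N}$. Q.E.D.

**Corollary 2 [Logarithmic Moduli].**

Let $n\ge3$, $N\ge n-1$ and $a>0$. Consider the runs without resets that satisfy hypotheses (1) and (2) of Theorem 1, on functions with

$$\|\nabla^2f(x)-G^*\|=O\big((\log 1/\|x-x^*\|)^{-a}\big).$$

All of them satisfy $e_{k+N}/e_k\to0$ if and only if

$$a\ge\frac{n-2}{N+2n-4}. \tag{37}$$

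Proof: Put $T=\log(1/r)$. If $a\ge1/3$, then (37) holds, and $\Theta_N\to0$ because $\Lambda=O(\log\log T)$. If $a<1/3$, then $\Lambda$ is comparable with $T^{1-3a}/\log T$. So $\Theta_N$ is comparable with

$$T^{\,n-2-a(N+2n-4)}(\log T)^{-(n-2)},$$

which tends to zero exactly when (37) holds. Apply Theorems 2 and 3. Q.E.D.

McCormick closed [10] by contrasting his superlinear rate, which needs only a continuous Hessian, with Powell's rate for the method without resets, which assumes a Lipschitz condition. Theorem 3(b) shows that for $n\ge3$ some assumption beyond continuity is unavoidable. Without resets, no fixed number of steps gives a superlinear reduction on all uniformly convex $C^2$ functions. For $n=2$, Theorem 2 shows that continuity is enough.

The proofs also show what the reset accomplishes. Inequality (10) holds however badly the matrix is conditioned. The length of a cycle matters only through the large eigenvalues of $B^k$, which can grow in proportion to $\sum\varepsilon_j^3$, and a reset discards that growth. An order of convergence without any independence assumption on the steps was obtained earlier in [6], for a different update for nonlinear equations.

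All the results above assume exact line searches, and the modulus is measured at $x^*$ only. No criterion is given for $N\le n-2$, and the cubic order in (19) is not claimed to be best possible.
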